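# A sharp regularity threshold for time series quantile regression forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Shiraishi, Nakamura and Shibuki (2022) state that honest quantile forests with balanced cuts and random split directions are uniformly consistent for nonlinear autoregressions of order $p$. They place no upper bound on the innovation density. We determine how much regularity is needed when $p\ge2$. The autoregression function is bounded and Lipschitz, and the innovations are light-tailed, with a density that is locally bounded below. The forest uses subsamples of size $T^\beta$, $0<\beta<1$, and $B\gg\log T$ trees. Suppose that the innovation distribution function has modulus of continuity $O(h\log^a(e/h))$. We prove that all such forests are uniformly consistent on compact sets, in all such models, if and only if $a\le1/(p-1)$. For $p=2$, with a fixed balance parameter $\omega$ and direction probability $\pi$, the exact threshold is $1+\log(1-\omega)/\log\pi$. For a larger finite $a$, depending on $(\omega,\pi,p)$, we construct a model in which every admissible splitting rule is inconsistent. The original theorem therefore needs an additional assumption.

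## 1 Introduction

Quantile regression (Koenker and Bassett, 1978) describes a conditional distribution beyond its mean. For time series, the covariates are usually lagged observations, and a leading application is Value-at-Risk. Kernel estimators, such as that of Cai (2002), use observations close to the point of prediction. A random forest (Breiman, 2001) chooses its own neighbourhoods, so one has to prove that these become small.

The standard argument assumes that each cut is balanced and that each coordinate has a positive chance of being cut. It appears in Meinshausen (2006), Wager and Athey (2018), and the Generalized Random Forests (GRF) of Athey et al. (2019). These papers assume independent observations with a covariate density bounded above and below. So do the recent uniform consistency results of Bladt and Lemvig (2026).

In an autoregression the covariate law is determined by the dynamics. Davis and Nielsen (2020) therefore put their assumptions on the innovations. Shiraishi, Nakamura and Shibuki (2022), henceforth SNS, adopt these assumptions and state uniform consistency of their time series quantile regression forest (tsQRF). The innovation density need only be positive almost everywhere and satisfy two tail conditions.

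Several ways in which forests can fail are known. They include greedy choice of directions (Biau et al., 2008), too little or too much subsampling (Tang et al., 2018), and unbalanced cuts in single trees (Cattaneo et al., 2022). The SNS assumptions exclude all three. Bladt and Lemvig (2026) show that the largest leaf of a tree with random directions need not shrink, although in their example the leaf at each fixed point does.

In this study we find where the SNS conclusion stops being true. The boundary lies only a power of a logarithm beyond bounded innovation densities. We prove consistency up to and including the critical power, and we construct inconsistent forests above it. With a larger power, the same construction defeats every admissible splitting rule, including the one based on the GRF criterion. The failure occurs at a fixed point near which the covariate density is continuous and positive.

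Section 2 gives the assumptions and results. Section 3 constructs the example, and Section 4 lists the remaining questions. The proofs are in the appendix.

## 2 Theoretical Results

Fix $p\ge2$ and put $d=p-1$. We observe $(X_t,Y_t)$, $1\le t\le T$, from the stationary process
$$
Y_t=g(X_t)+\varepsilon_t,\qquad X_t=(Y_{t-1},\dots,Y_{t-p}).
$$
The innovations are i.i.d. and independent of the past, with density $f$ and distribution function $F$. Write $\mu$ for the law of $X_t$. For a fixed $\tau\in(0,1)$, the target is $q_0(x)=g(x)+F^{-1}(\tau)$.

**Assumption 1** (the model assumptions of SNS).

- **(A-1)** The density $f$ is positive almost everywhere and $\mathbb E\varepsilon_1=0$. For some $c$, $\mathbb E|\varepsilon_1|^m\le m!\,c^{m-2}$ for all $m\ge3$. Also, $\sup_yF(y+\lambda)/F(y)<\infty$ for every $\lambda>0$.
- **(A-2)** The function $g$ is bounded and Lipschitz.

**Definition 1.** For $a\ge0$, let $\mathcal M_a$ be the class of models satisfying (A-1) and (A-2) in which $f$ is bounded away from zero on compact sets and, for some $C$,
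$$
\sup_y\{F(y+h)-F(y)\}\le Ch\log^a(e/h),\qquad 0<h\le1. \tag{2.1}
$$

For $a=0$, condition (2.1) says that $f$ is bounded.

### 2.1 Double-sample trees and the forest estimator

Draw uniformly a pair $A=(A^{\mathcal I},A^{\mathcal J})$ of disjoint subsets of $\{1,\dots,T\}$, of sizes $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. We call the corresponding covariates $\mathcal I$-points and $\mathcal J$-points. A *splitting rule* partitions $\mathbb R^p$ recursively by axis-parallel cuts. It may use $A$, these points, the responses indexed by $A^{\mathcal J}$, and auxiliary randomness.

**Assumption 2.** Fix $\omega\in(0,0.2]$, $\pi\in(0,1/p]$, an integer $k\ge1$, and $\beta\in(0,1)$.

- **(A-3)** Each child receives at least a fraction $\omega$ of its parent's $\mathcal J$-points, unless no cut in the chosen direction satisfies both this and (A-5).
- **(A-4)** Given the data, $A$, and the splits above a node, each direction is chosen with probability at least $\pi$.
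- **(A-5)** A node is split if and only if it contains at least $2k$ $\mathcal I$-points. Each child receives at least $k$ of them.
- **(A-6)** The subsample size is $s=\lfloor T^\beta\rfloor$.

Let $\mathcal L(x)$ be the leaf containing $x$. The weights $\alpha_t(x)$ of a tree are uniform on those $t\in A^{\mathcal I}$ with $X_t\in\mathcal L(x)$.

**Definition 2.** An *$(\omega,\pi)$-forest* consists of $B$ trees, grown independently given the data by a rule satisfying Assumption 2, where $B/\log T\to\infty$. Its estimators are
$$
\hat F_T(y|x)=\frac1B\sum_{b=1}^B\sum_t\alpha_t^{(b)}(x)\mathbf 1\{Y_t\le y\},\qquad
\hat q_T(x)=\inf\{y:\hat F_T(y|x)\ge\tau\}.
$$
We also allow the complete forest, which has one independently randomized tree for each $A$.

**Remark 1.** The trees of SNS satisfy Assumption 2. The exception in (A-3) ensures that a tree can always be completed. Their last assumption, (A-7), bounds the residual of the estimating equation. It holds automatically because the responses have no ties.

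### 2.2 The consistency threshold

Define
$$
a_-=\frac1d\left(1+\frac{\log(1-\omega)}{\log\pi}\right),\qquad
\gamma=\frac{\log(1-\omega)}{\log\{1-(1-\pi)/d\}},\qquad
a_+=\max\left\{\frac{1+\gamma}d,\ \gamma\right\}.
$$

**Theorem 1.** *Let $0\le a\le a_-$. For every model in $\mathcal M_a$, every $(\omega,\pi)$-forest and every compact $\mathcal X\subset\mathbb R^p$,*
$$
\sup_{x\in\mathcal X}|\hat q_T(x)-q_0(x)|\xrightarrow{p}0. \tag{2.2}
$$

Put $x^*=(8,12,\dots,4p,1)\in\mathbb R^p$. We say that a forest *fails* if there is a constant $c>0$ such that
$$
\mathbb P\{\hat q_T(x^*)\ge q_0(x^*)+c\}\to1.
$$

**Theorem 2.** *Let $a>a_+$. There is a model in $\mathcal M_a$ in which, for every $k$ and $\beta$, some $(\omega,\pi)$-forest fails.*

We always have $a_->1/d$, and $a_+\to1/d$ as $\omega\to0$. When $p=2$, we have $a_-=a_+$. This gives two exact thresholds.

**Corollary 1.**

1. *Let $p\ge2$. Then (2.2) holds for all models in $\mathcal M_a$, all $(\omega,\pi)$, all $(\omega,\pi)$-forests and all compact $\mathcal X$ if and only if*
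$$a\le\frac1{p-1}.$$
2. *Let $p=2$ and fix $(\omega,\pi)$. Then (2.2) holds for all models in $\mathcal M_a$, all $(\omega,\pi)$-forests and all compact $\mathcal X$ if and only if*
$$a\le1+\frac{\log(1-\omega)}{\log\pi}.$$

The rule in Theorem 2 is built from $\mu$ and $x^*$. With a larger exponent, no special rule is needed.

**Theorem 3.** *For each $(\omega,\pi)$ there are a finite $\bar a=\bar a(\omega,\pi,p)$ and a model in $\mathcal M_{\bar a}$ in which every $(\omega,\pi)$-forest fails.*

*There is also a single model satisfying (A-1) and (A-2) in which every $(\omega,\pi)$-forest fails, for all $(\omega,\pi)$. Its density $f$ is bounded away from zero on compact sets and belongs to $L^r$ for every $1\le r<\infty$.*

**Remark 2.** By Theorem 3, Theorems 1 and 2 of SNS are false as stated for every $p\ge2$. Our Theorem 1 recovers their conclusion on $\mathcal M_{a_-}$ when $B/\log T\to\infty$, without their lower bound on $\beta$. Its proof does not use the ratio condition in (A-1), so it covers Gaussian as well as Laplace innovations.

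**Remark 3.** SNS use $\omega=0.05$ and $p\in\{2,5\}$ in their data analysis. With $\pi=1/p$, the critical exponent is approximately $1.074$ for $p=2$. For $p=5$ it lies between $0.257$ and $0.308$.

## 3 Example

### 3.1 Data generation process

The construction has parameters $a\in(0,\infty]$ and $\sigma\in(0,1]$. Put
$$
\delta_m=2^{-m},\qquad e_m=-m^{-\sigma},\qquad
H_m=\begin{cases}m^a,&a<\infty,\\ m^{\log m},&a=\infty.\end{cases}
$$
Choose $m_*$ such that $e_m\ge-1/4$ and $\delta_m\le(e_{m+1}-e_m)/4$ for all $m\ge m_*$. Only these indices are used. The *spikes*
$$S_m=\{u:\delta_{m+1}<|u-e_m|\le\delta_m\}$$
lie in disjoint subintervals of $(-1/2,0)$. With a normalizing constant $c_f$, let
$$
f(u)=c_fH_m\ \text{ on }S_m,\qquad f(u)=c_fe^{-|u|}\ \text{ elsewhere}.
$$

This density has Laplace tails, is locally bounded below, and belongs to every $L^r$ with $1\le r<\infty$. For finite $a$ it satisfies (2.1). Indeed, the spikes with $m\le2\log_2(1/h)$ have height $O(\log^a(e/h))$, and the others have total mass $O(h)$.

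Let $J_m=[e_m,(e_m+e_{m+1})/2]$. Define a nondecreasing Lipschitz function $\phi$ as follows. It equals $e_m$ on $J_m$, has slope $2$ between $J_m$ and $J_{m+1}$, and equals $\max\{-1,\min(y,1)\}$ for $y\notin[e_{m_*},0)$. Put $\zeta_i=4(i+1)$ and $\chi(u)=\max\{0,\min(1,2-|u|)\}$, and set
$$
g(z)=\zeta_d-\phi(z_1)+\sum_{i=0}^{d-1}\chi(z_1-\zeta_{i+1})\{\zeta_i-\phi(z_{p-i})-(\zeta_d-1)\}.
$$
This function is bounded and Lipschitz. At most one summand is nonzero. It follows that $g\ge3$ everywhere and that
$$
\begin{aligned}
g(z)&=\zeta_d-\phi(z_1)&&\text{if }z_1\le6,\\
g(z)&\le\zeta_d-1&&\text{if }z_1\ge1,\\
g(z)&=\zeta_i-\phi(z_{p-i})&&\text{if }|z_1-\zeta_{i+1}|\le1,\quad0\le i<d.
\end{aligned}\tag{3.1}
$$
Subtracting $\mathbb E\varepsilon_1$ from the innovations and adding it to $g$ leaves the process unchanged and gives (A-1). We keep the uncentred notation.

### 3.2 The covariate distribution

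Write $X_t=(\zeta_1+V_1,\dots,\zeta_d+V_d,Z)$. The point $x^*$ corresponds to $V=0$ and $Z=1$. Since $g\ge3$, the density of $Z$ on $(-\infty,2]$ is a positive multiple of $e^y$.

Apply (3.1) successively at times $t-d,\dots,t-1$. Given $Z=y\le2$, the density of $V$ on $[-1/2,1/2]^d$ is
$$
\prod_i f(v_i+\phi(y)). \tag{3.2}
$$
The same formula holds for $(V_{d-r+1},\dots,V_d)$, $1\le r\le d$, with the product taken over these indices. For $|y|\ge1$, each of these conditional densities is bounded by a constant on its cube, because every innovation involved lies outside $(-1/2,0)$. Formula (3.2) also shows that $\mu$ has a continuous positive density near $x^*$.

Define subsets of the covariate space by
$$
K_m=\{\delta_{m+1}<|V_i|\le\delta_m\text{ for all }i,\ Z\in J_m\},\qquad K=\bigcup_mK_m.
$$
Each $K_m$ consists of $2^d$ boxes of equal mass, which we call its *components*. The restriction of $\mu$ to $K$ is invariant under each reflection $V_i\mapsto-V_i$. By (3.2),
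$$
w_m:=\mu(K_m)=\mathbb P(Z\in J_m)(c_fH_m\delta_m)^d\asymp m^{-1-\sigma}H_m^d\delta_m^d,\qquad
\frac{w_{m+1}}{w_m}\to2^{-d}. \tag{3.3}
$$
By (3.1),
$$
g(x^*)=3=\min g,\qquad g\ge4\ \text{ on }K. \tag{3.4}
$$

The set $K$ is a thin filament whose tip lies at distance one from $x^*$. A node around $x^*$ that is narrow in the first $d$ directions can have almost all its mass on $K$. A balanced cut must then pass through the filament, so it cannot separate $x^*$ from the tip. We show that, with positive probability, this continues until the node contains no sample point outside $K$.

**Remark 4.** The leaf-diameter lemma of SNS relies on a comparison of $\mu$ with a product measure up to constant factors, taken from Davis and Nielsen (2020). That comparison fails here. By (A.7) below, the conditional probability of $\{Z\ge0\}$ tends to zero on shrinking cubes around $V=0$.

## 4 Summary and Future Work

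On the classes $\mathcal M_a$, uniform consistency of all forests in Definition 2 holds exactly up to $a=1/(p-1)$. For two lags we also obtained the exact threshold for each $(\omega,\pi)$.

Three questions remain. For $p\ge3$ and fixed $(\omega,\pi)$, we have only placed the threshold in $[a_-,a_+]$. For a specific criterion, such as that of GRF, we have only placed it in $[a_-,\bar a]$. Finally, our lower bound on the asymptotic error is positive but may be small, and we have not studied the effect in finite samples.

## A Proofs

A *box* is a product of intervals. The positive constants $c,C$ may change from line to line. They may depend on the model, on $\mathcal X$ and on fixed parameters, but not on $T$, $x$ or the indices $m,n,M,N$. A quantity is *negligible* if it is $O(T^{-r})$ for every $r$.

Lemmas 1 and 2 need only that $g$ is bounded, $f$ is locally bounded below, and $F$ is Hölder continuous of every order less than one. They therefore apply to $\mathcal M_a$ and to all models of Section 3. We use two standard tools.

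*Finner's inequality* (Finner, 1992). Let $h_1,\dots,h_n$ be bounded functions of independent variables, each of which enters at most $r$ of the functions. Then
$$\mathbb Ee^{\sum_ih_i}\le\prod_i(\mathbb Ee^{rh_i})^{1/r}.$$
Hence the Hoeffding and Bernstein bounds hold for $\sum_i h_i$ with their exponents divided by $r$. See also Gavinsky et al. (2015).

*Doeblin coupling.* The transition density $f(y-g(x))$ is bounded below for $y\in[0,1]$, uniformly in $x$. We can thus write $Y_t=\Phi(X_t,U_t)$, where the $U_t$ are i.i.d. and independent of the past, and $\Phi(\cdot,U_t)$ is constant with positive probability. After $p$ consecutive constant maps the initial state is forgotten. Put $L=\lceil\log^2T\rceil$, and let $(\tilde X_t,\tilde Y_t)$ be obtained by running the recursion from the state $0$ with $U_{t-L},\dots,U_t$. Outside an event of negligible probability, $(\tilde X_t,\tilde Y_t)=(X_t,Y_t)$ for all $1\le t\le T$.

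Put $\ell_T=\log^4T$. The first lemma follows the box approximation argument of Wager and Walther (2015).

**Lemma 1.** *There is an event $\Omega_T$, determined by $A$ and the data, with $\mathbb P(\Omega_T)\to1$, on which the following holds. Every box $R$ with $s\mu(R)\ge\ell_T$ contains at least $2k$ $\mathcal I$-points. If it is a node, each child has mass at least $\omega_T\mu(R)$, where $\omega_T=\omega-C/\sqrt{\log T}$.*

**Proof.** Fix $A$. Let $N(R)$ count the points of one half-sample, of size $s'$, in $R$. After coupling, each $U_t$ enters at most $L+1$ terms of this count. Bernstein's bound gives
$$
|N(R)-s'\mu(R)|\le C\left(\sqrt{s\mu(R)\log^3T}+\log^3T\right)
$$
with probability $1-O(T^{-2p-1})$. Take a union bound over the boxes whose endpoints are marginal quantiles of orders $0,1/T,\dots,1$. Every box lies between two such boxes, the inner one possibly empty, whose masses differ by at most $2p/T$. So the bound holds for all boxes simultaneously, with probability tending to one.

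If $s\mu(R)\ge\ell_T$, the error for every sub-box of $R$ is at most $Cs\mu(R)/\sqrt{\log T}$. This gives the first claim. It also shows that the cut at the $\mu$-median is balanced and satisfies (A-5), so the exception in (A-3) does not apply. The second claim follows. ∎

Using the weights of one tree, define
$$\bar F_T(y|x)=\mathbb E\sum_t\alpha_t(x)F(y-g(X_t)).$$

**Lemma 2.** *For each $y$ and each compact $\mathcal X$, $\ \sup_{x\in\mathcal X}|\hat F_T(y|x)-\bar F_T(y|x)|\xrightarrow{p}0$.*

**Proof.** *Concentration.* Let $h\in[0,1]$ be a function of a tree and its subsample, and let $\hat h$ be its forest average. Given the data, $\hat h$ differs from its conditional mean by more than $\epsilon$ with probability at most $2e^{-2B\epsilon^2}$. That conditional mean is an average over $A$ of functions of the observations indexed by $A$. After coupling, each $U_t$ enters at most a fraction $(L+1)s/T$ of these functions. Finner's inequality bounds the corresponding deviation probability by $2\exp\{-2\epsilon^2T/((L+1)s)\}$. Thus $\mathbb P(|\hat h-\mathbb Eh|>3\epsilon)$ is negligible, uniformly in $h$.

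*Uniformity.* Let $\Lambda_j(D)$ be the expected number of cuts of one tree in direction $j$ with position in $D$. Since $\Lambda_j(\mathbb R)\le s$, we can partition $\mathbb R$ into $O(T^2)$ singletons and open intervals, each interval having $\Lambda_j$-measure at most $1/T$. Taking products gives $O(T^{2p})$ cells.

A tree assigns the same leaf to all points of a cell unless it has a cut in one of the cell's open intervals. This event has probability at most $p/T$. Apply the concentration bound to its indicator and to the tree estimate at one point of the cell. A union bound gives
$$\sup_x|\hat F_T(y|x)-\mathbb E\hat F_T(y|x)|\xrightarrow{p}0.$$

*The mean.* We have
$$
\mathbb E\hat F_T(y|x)-\bar F_T(y|x)=\mathbb E\sum_t\alpha_t(x)\left[\mathbf 1\{Y_t\le y\}-F(y-g(X_t))\right].
$$
Call $t\in A^{\mathcal I}$ *exposed* if the subsample has an index in $(t,t+L]$. If $t$ is not exposed, then after coupling $U_t$ enters nothing used by the splitting rule. The bracket has conditional mean zero given all the other variables. These indices therefore contribute a negligible amount.

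For exposed indices we use the potential nearest neighbour idea of Lin and Jeon (2006). On $\Omega_T$, every leaf has mass less than $\ell_T/s$. The density of $\mu$ is locally bounded below, and a leaf containing $x$ and $X_t$ contains the box they span. Thus $\alpha_t(x)>0$ implies
$$
D_t:=\prod_{j=1}^p\min(|Y_{t-j}-x_j|,1)\le C\ell_T/s.
$$
For every $\vartheta\in(0,1)$, Hölder continuity of $F$ gives $\sup_v\mathbb E\min(|\varepsilon_1-v|,1)^{-\vartheta}<\infty$. Successive conditioning then gives $\mathbb ED_t^{-\vartheta}\le C$.

The expected number of exposed indices is at most $CLs^2/T$, and $A$ is independent of the data. By Markov's inequality, their contribution is at most
$$
\mathbb P(\Omega_T^c)+C\frac{Ls^2}T\left(\frac{\ell_T}s\right)^\vartheta.
$$
This tends to zero if $\vartheta$ is chosen with $\beta(2-\vartheta)<1$. ∎

The next lemma produces the exponent $a_-$. Suppose that one side of a node stays long. If the node has much more mass than its part near $x$, each cut in that direction uses a substantial share of a finite budget. Otherwise, a short run of cuts in that direction must shorten the side.

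**Lemma 3.** *Under the assumptions of Theorem 1, for every $\epsilon\in(0,1]$,*
$$
\sup_{x\in\mathcal X}\mathbb P\{\mathcal L(x)\not\subset x+[-\epsilon,\epsilon]^p\}\to0.
$$

**Proof.** Fix a direction $j$, and let $D$ be $[x_j,x_j+\epsilon]$ or $[x_j-\epsilon,x_j]$. Let $R_n=\prod_iI_{n,i}$ be the node at depth $n$ containing $x$, and let $\xi_n$ be the direction in which it is cut. Put $E_n=\{D\subset I_{n,j}\}$.

Fix a large $N$, and condition on $A$ and the data in $\Omega_T$. For large $T$, Lemma 1 applies down to depth $2N$. Also $\omega_T\ge\omega/2$, and $(1-\omega_T)^r\le2(1-\omega)^r$ for $r\le N$. Below, $1\le n\le N$.

*Step 1: mass estimates.* Put $h_i=\min(|I_{n,i}|,1)$. Since $(\omega/2)^n\le\mu(R_n)\le Ch_i^{1/2}$, we have $\log(e/h_i)\le Cn$. Given any past, the probability that the next observation lies in $I_{n,i}$ is therefore between $ch_i$ and $Cn^ah_i$.

Let $X'$ be an independent draw from $\mu$. Let $O_n=\{X'_i\in I_{n,i}\text{ for all }i>j\}$, an event concerning the older lags, and put $v_n=\mathbb P(O_n)\prod_{i<j}h_i$. Write $R_n[S]$ for $R_n$ with its $j$th side replaced by $S$. Conditioning in time order gives
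$$
\mu(R_n[D])\ge cv_n,\qquad
\mu(R_n[S])\le Cn^{a(j-1)}v_n\,\mathbb P(X'_j\in S\mid O_n). \tag{A.1}
$$
On $E_n$, define $G_n=\mu(R_n)/\mu(R_n[D])$. Then $1\le G_n\le Cn^{ad}$.

*Step 2: the budget.* The removed intervals $\Delta_n=I_{n,j}\setminus I_{n+1,j}$ are disjoint. Put $\psi_n=\mathbb P(X'_j\in\Delta_n\mid O_n)$. If $E_n$ holds and $\xi_n=j$, then $\mu(R_n[\Delta_n])\ge(\omega/2)\mu(R_n)$, so (A.1) gives
$$
\psi_n\ge cG_nn^{-a(j-1)}. \tag{A.2}
$$

If $j=p$, then $O_n$ is the sure event and $\sum_n\psi_n\le1$.

If $j<p$, put $\nu=p/(p-1)$. Hölder continuity of an order above $1/\nu$, together with the exponential tails of $\varepsilon_1$, gives
$$\mathbb P(\varepsilon_1+v\in S)\le C|S|^{1/\nu}e^{-c|l|}$$
for intervals $S\subset[l,l+1]$ and $|v|\le\sup|g|$. Summing over $l\in\mathbb Z$ and using Hölder's inequality,
$$
\psi_n^\nu\le C\sum_le^{-c|l|}\,|\Delta_n\cap[l,l+1]|.
$$
Hence $\sum_n\psi_n^\nu\le C$. In this case $\nu(j-1)\le d$ and $G_n^\nu\ge G_n$.

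In both cases, (A.2) yields $\sum_n\mathbf 1\{E_n,\xi_n=j\}G_nn^{-ad}\le C$. Taking expectations and using (A-4),
$$
\sum_{n=1}^N\mathbb E\left[\mathbf 1_{E_n}G_nn^{-ad}\right]\le C. \tag{A.3}
$$

*Step 3: runs.* On $E_n$, let $r_n$ be the least integer with $2G_n(1-\omega)^{r_n}<1$. Then $r_n\le N$ for large $N$. If $\xi_n=\dots=\xi_{n+r_n-1}=j$, then $\mu(R_{n+r_n})<\mu(R_n[D])$ while the other sides are unchanged. So $E_{n+r_n}$ fails. Consequently the events
$$
E_n\cap\{\xi_{n-1}\ne j\}\cap\{\xi_n=\dots=\xi_{n+r_n-1}=j\}
$$
are disjoint. Put $\kappa=\log\pi/\log(1-\omega)$. The run has conditional probability at least $\pi^{r_n}\ge cG_n^{-\kappa}$. Therefore
$$
\sum_{n=1}^N\mathbb E\left[\mathbf 1\{E_n,\xi_{n-1}\ne j\}G_n^{-\kappa}\right]\le C. \tag{A.4}
$$

*Step 4: combination.* For $G,H>0$ we have $G/H+G^{-\kappa}\ge H^{-\kappa/(1+\kappa)}$, as one sees by comparing $G$ with $H^{1/(1+\kappa)}$. For $H=n^{ad}$, the right side is $n^{-a/a_-}\ge1/n$. Also,
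$$\mathbb P(E_n,\xi_{n-1}\ne j)\ge\pi\mathbb P(E_{n-1})\ge\pi\mathbb P(E_N).$$
Adding (A.3) and (A.4) gives $\mathbb P(E_N)\le C/\log N$. Sum over the $2p$ choices of $(j,D)$, let $T\to\infty$, and then let $N\to\infty$. ∎

**Proof of Theorem 1.** By Lemma 3 and uniform continuity of $F$ and $g$, $\bar F_T(y|x)\to F(y-g(x))$ uniformly on $\mathcal X$. By Lemma 2, the same holds in probability for $\hat F_T$, simultaneously for any finite set of values of $y$.

Since $q_0$ is bounded, there is a finite set that contains, for each $x$, points $y_\pm$ with $\epsilon\le\pm(y_\pm-q_0(x))\le2\epsilon$. As $F$ is strictly increasing, with probability tending to one we have $\hat F_T(y_-|x)<\tau<\hat F_T(y_+|x)$ for all $x\in\mathcal X$. Then $\sup_{\mathcal X}|\hat q_T-q_0|\le2\epsilon$. ∎

From now on, the model is that of Section 3.

**Lemma 4.** *Suppose that, for some $\rho>0$ and all large $T$, all $\mathcal I$-points in $\mathcal L(x^*)$ belong to $K$ with probability at least $\rho$. Then the forest fails.*

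**Proof.** Put $u=F^{-1}(\tau)$. By (3.4),
$$
\bar F_T(q_0(x^*)+\epsilon\mid x^*)\le(1-\rho)F(u+\epsilon)+\rho F(u+\epsilon-1).
$$
The right side is less than $\tau$ for small $\epsilon>0$. Apply Lemma 2. ∎

The *radius* of an interval $I\ni0$ is $\sup_{v\in I}|v|$. Put $\Gamma_{m,r}=1+m^{-1-\sigma}H_m^r$.

**Lemma 5.** *Fix $b>0$ and $1\le r\le d$. For $d-r<i\le d$, let $I_i\ni0$ be intervals with radii $u_i\in[m^{-b}\delta_m,m^b\delta_m]$. Let $E$ be the event that $V_i\in I_i$ for all these $i$. For large $m$,*
$$
c\,\Gamma_{m,r}(\min_iu_i)^r\le\mu(E)\le C(\log m)^3\,\Gamma_{m,r}\prod_iu_i. \tag{A.5}
$$
*If $r=d$, then also*
$$
\mu(E\setminus K)\le C(\log m)^3\,\Gamma_{m,d-1}\prod_iu_i. \tag{A.6}
$$

**Proof.** For $|l-m|\le\log^3m$, we have $H_l\asymp H_m$ and $\mathbb P(Z\in J_l)\asymp m^{-1-\sigma}$.

For the lower bound, the local lower bound on $f$ gives $\mu(E)\ge c\prod_i u_i$. Next choose $l$ with $\delta_l<\min_i u_i\le\delta_{l-1}$, so that $|l-m|\le C\log m$. Each $e_l+I_i$ contains one half of $S_l$. By (3.2), $\mu(E)\ge c\,\mathbb P(Z\in J_l)(H_l\delta_l)^r$. These two estimates give the lower bound.

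For the upper bounds, split according to $Z$. The set $\{|Z|\ge1\}$ contributes at most $C\prod_i u_i$, by Section 3.2. On $[-1,1]\setminus\bigcup_lJ_l$, the density of $Z$ is bounded and $\phi'\ge1$ almost everywhere. By a change of variables and Hölder's inequality, the integral of (3.2) over these $y$ is at most $\int f^r<\infty$. This set also contributes at most $C\prod_i u_i$.

Given $Z\in J_l$, the probability of $E$ is $\prod_i\mathbb P(\varepsilon_1\in e_l+I_i)$. For $l'\ne l$, the distance from $e_l$ to $S_{l'}$ is at least $c\min(l,l')^{-2}$. There are three cases.

- If $l<m-\log^3m$, then $u_i<\delta_{l+1}$. So $e_l+I_i$ meets no spike, and each factor is at most $Cu_i$.
- If $l>m+\log^3m$, then $e_l+I_i$ meets only spikes with index above $m+\log^3m$. Their total mass is at most $CH_m\delta_m2^{-\log^3m}\le u_i$. Again each factor is at most $Cu_i$.
- If $|l-m|\le\log^3m$, then $e_l+I_i$ meets no spike other than $S_l$. The density (3.2) is at most $CH_m^r$ on $E$. For $r=d$, it is at most $CH_m^{d-1}$ on $E\setminus K$.

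The intervals $J_l$ in the third case have total probability at most $Cm^{-1-\sigma}\log^3m$. Adding the contributions proves both upper bounds. ∎

Fix $b,\eta>0$ with
$$
db+\eta<\min(da-1-\sigma,\ a). \tag{$*$}
$$
This is no restriction when $a=\infty$. Let $Q_m=\{\max_i|V_i|\le m^b\delta_m\}$. By (A.6) and (3.3), for large $m$,
$$
\frac{\mu(Q_m\setminus K)}{w_m}\le C(\log m)^3m^{db}\left(m^{1+\sigma}H_m^{-d}+H_m^{-1}\right)\le m^{-\eta}. \tag{A.7}
$$

For a box $R\ni x^*$ and $i\le d$, put $u_i(R)=\sup_{z\in R}|z_i-\zeta_i|$. Let $m(R)$ be the least $m$ such that $R$ meets $K_m$. A box containing $x^*$ and a point of $K_m$ contains a whole component of $K_{m+1}$. Hence, by (3.3), when $m(R)$ is large and finite,
$$
5^{-d}w_{m(R)}\le\mu(R\cap K)\le3w_{m(R)}. \tag{A.8}
$$

Fix $\omega_0\in(0,1/4)$. A *path* is a finite or infinite sequence of boxes containing $x^*$, each obtained from the previous one by a cut that leaves at least a fraction $\omega_0$ of the $\mu$-mass on both sides.

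For a large integer $M$, call a box $R\ni x^*$ *trapped* if $M\le m(R)<\infty$ and $R\subset Q_{m(R)}$. By (A.7) and (A.8), a trapped box satisfies
$$
\mu(R\setminus K)\le\tfrac12\omega_0\,\mu(R). \tag{A.9}
$$
So, along a path, both children of a trapped box have at least half their mass in $K$. In particular, a trapped box and its successor both satisfy
$$
5^{-d}w_{m(R)}\le\mu(R)\le6w_{m(R)}. \tag{A.10}
$$

The next two lemmas show how a path becomes trapped and how it stays trapped.

**Lemma 6.** *For large $M$ there is an integer $n_M$ with the following property. Let a path start at $\mathbb R^p$. Suppose that it cuts in direction $d$ until $u_d\le\delta_M$, then in direction $d-1$ until $u_{d-1}\le\delta_M$, and so on down to direction $1$. This initial phase ends after at most $n_M$ cuts, at a box $R$ with*
$$
M\le m(R)<\infty,\qquad\max_iu_i(R)\le(\log M)^C\delta_{m(R)}. \tag{A.11}
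$$

**Proof.** Suppose that the radii in directions $i+1,\dots,d$ have landed in $[\delta_M(\log M)^{-C},\delta_M]$. Put $r=d-i+1$. While $u_i>\delta_M$, we may shorten the $i$th side to radius $\delta_M$ and apply (A.5). The mass of the box is then at least
$$c\,\Gamma_{M,r}\,\delta_M^r(\log M)^{-C}.$$
Masses decrease geometrically along a path, so the number of these cuts is bounded in terms of $M$.

The first box with $u_i\le\delta_M$ has at least $\omega_0$ times this mass. By (A.5), its mass is at most
$$
C(\log M)^3\,\Gamma_{M,r}\,\delta_M^{r-1}\max(u_i,M^{-b}\delta_M).
$$
For large $M$, comparison gives $u_i\ge\delta_M(\log M)^{-C}$, with a larger $C$. This completes the induction on $i$.

At the end, the $p$th side is still $\mathbb R$. So $m(R)$ is the index $m$ with $\delta_{m+1}<\min_iu_i\le\delta_m$, and (A.11) follows. ∎

**Lemma 7.** *Let $\lambda,\theta>0$ satisfy $\lambda\theta<db$. Let $M$ be large and put $W_n=\lceil\theta\log(M+n)\rceil$. Let $R_0,R_1,\dots$ be a path whose first box satisfies (A.11). Suppose that, whenever $R_0,\dots,R_{n-1}$ are trapped,*

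1. *$\mu(R_n)\ge e^{-\lambda}\mu(R_{n-1})$, and*
2. *if $n\ge W_n$, then $u_i(R_n)\le\delta_{m(R_{n-W_n})}$ for all $i\le d$.*

*Then every box of the path is trapped.*

**Proof.** The box $R_0$ is trapped because $(\log M)^C\le M^b$. Suppose that $R_0,\dots,R_{n-1}$ are trapped, and write $m_l=m(R_l)$. Then (A.10) holds for $R_0,\dots,R_n$. From
$$c\,4^{-dm_n}\le w_{m_n}\le5^d(1-\omega_0)^n$$
and $m_n\ge M$, we obtain $m_n\ge c(M+n)$.

Choose $d'<d$ with $\lambda\theta<d'b$. By (3.3), $w_{m+1}\le2^{-d'}w_m$ for $m\ge M$. Put $n'=\max(n-W_n,0)$. By (A.10) and condition 1,
$$
\frac{\delta_{m_{n'}}}{\delta_{m_n}}\le\left(\frac{w_{m_{n'}}}{w_{m_n}}\right)^{1/d'}\le Ce^{\lambda W_n/d'}\le C(M+n)^{\lambda\theta/d'}.
$$
Use condition 2 if $n\ge W_n$, and (A.11) otherwise. For large $M$ this gives
$$
u_i(R_n)\le C(\log M)^C(M+n)^{\lambda\theta/d'}\delta_{m_n}\le m_n^b\delta_{m_n}.
$$
So $R_n$ is trapped. ∎

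**Proof of Theorem 2.** Put $\pi'=(1-\pi)/d$, so that $\pi'\ge\pi$. The inequality $a>a_+$ says that $\gamma<\min(da-1,a)$. We can therefore choose
$$\omega_0\in(\omega,1/4),\qquad\theta>-1/\log(1-\pi'),$$
and $b,\eta,\sigma$ such that $(*)$ holds and $\lambda\theta<db$, where $\lambda=-\log(1-\omega_0)$.

*An ideal path.* Draw independent directions, taking $p$ with probability $\pi$ and each $i\le d$ with probability $\pi'$. Starting at $\mathbb R^p$, cut off a slab containing exactly a fraction $\omega_0$ of the current mass. In direction $p$, take it from the lower end. In direction $i\le d$, take it from the end farther from $\zeta_i$, choosing the lower end in a tie. Keep the child containing $x^*$. This path is independent of the data.

With probability at least $\pi^{n_M}$, it begins with the initial phase of Lemma 6. We check the conditions of Lemma 7 for the remainder of the path.

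Let $R$ be trapped. By (A.9), $K$ carries at least $7/8$ of its mass. Since $K\subset\{z_p<0\}$, a slab in direction $p$ does not reach $x^*$. In direction $i\le d$, reflection symmetry shows that the longer side of $\zeta_i$ carries at least $7/16>\omega_0$ of the mass. Again the slab does not reach $x^*$. Condition 1 therefore holds with equality.

Both children of $R$ meet $K$, so a cut in direction $i\le d$ lies within $\delta_{m(R)}$ of $\zeta_i$. If the other end of the side is farther away than this, the next cut in direction $i$ treats that end. Thus condition 2 holds if each $i\le d$ occurs at least twice among the $W_n$ directions preceding $R_n$. The probability that this fails for some $n$ and $i$ is at most
$$
d\sum_{n\ge1}(W_n+1)(1-\pi')^{W_n-1}.
$$
By the choice of $\theta$, this is at most $1/2$ for large $M$. Hence, with probability at least $\pi^{n_M}/2$, the ideal path is trapped at every depth from $n_M$ on.

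*The splitting rule.* Put $N_T=\log\log T$, and let $R^*$ be the first box of the ideal path with $s\mu(R^*)<N_T$. The rule follows the ideal cuts down to $R^*$, for as long as they comply with (A-3) and (A-5). At all other nodes it takes the leftmost permitted cut at a sample value. Directions are drawn as above at every node, so Assumption 2 holds.

Condition on the directions. For a fixed box $R$ with $s\mu(R)\ge1$, the count of a half-sample of size $s'$ has mean $s'\mu(R)$ and variance at most $Cs\mu(R)$. To see this, note that two distinct indices are both selected with probability at most $(s'/T)^2$. Pairs at distance at most $L$ contribute at most $2Ls'^2\mu(R)/T$ to the second moment. By the coupling, the other pairs contribute at most $s'^2\mu(R)^2+o(1)$.

Apply Chebyshev's inequality to both children of every box before $R^*$, and sum the resulting geometric series. With probability $1-O(1/N_T)$, all these counts are within any prescribed relative error of their means. Since $\omega_0>\omega$, the rule then follows the ideal path to $R^*$.

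If $R^*$ is trapped, (A.10) gives $m(R^*)\ge c\log T$. By (A.7), the expected number of subsample points in $R^*\setminus K$ is at most $CN_T(\log T)^{-\eta}$, which tends to zero. Lemma 4 applies with $\rho=\pi^{n_M}/3$. ∎

**Proof of Theorem 3.** Put $\omega_0=\omega/2$ and $\lambda=-\log\omega_0$. Choose an integer $r_0$ with $6(1-\omega_0)^{r_0}<5^{-d}$, and set
$$
\theta=2r_0\pi^{-r_0},\qquad b=\lambda\theta+1,\qquad\eta=5,\qquad\bar a=db+8.
$$
Take the model of Section 3 with $\sigma=1$ and either $a=\bar a$ or $a=\infty$. Both satisfy $(*)$, and the second does not depend on $(\omega,\pi)$.

Consider any rule satisfying Assumption 2, and condition on $A$ and the data in $\Omega_T$. Let $R^*$ be the first node containing $x^*$ with $s\mu(R^*)<\ell_T$. By Lemma 1, the nodes leading to $R^*$ form a path for large $T$. By (A-4), it begins with the initial phase of Lemma 6 with probability at least $\pi^{n_M}$. Condition 1 of Lemma 7 holds on every path.

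For condition 2, let $R$ be trapped and put $m=m(R)$. Let $R'$ be obtained from $R$ by $r_0$ consecutive cuts in a direction $i\le d$. The other sides are unchanged. So if $u_i(R')>\delta_m$, then $R'$ still contains a component of $K_{m+1}$. By (A.10), this would give
$$
5^{-d}w_m\le\mu(R')\le6(1-\omega_0)^{r_0}w_m,
$$
contrary to the choice of $r_0$.

Thus condition 2 holds if, for each $i\le d$, the $W_n$ directions preceding $R_n$ contain a run of $r_0$ cuts in direction $i$. Extend the directions beyond the leaf by independent uniform ones. By (A-4), the probability that this fails for some $n$ and $i$ is at most
$$
d\sum_{n\ge1}(1-\pi^{r_0})^{\lfloor W_n/r_0\rfloor}\le C\sum_{n\ge1}(M+n)^{-2}\le\frac12
$$
for large $M$. Hence $R^*$ is trapped with conditional probability at least $\pi^{n_M}/2$.

Let $m_T$ be the least $m\ge M$ with $w_m\le5^d\ell_T/s$. This index is deterministic, and $m_T\ge c\log T$. The sets $Q_m$ decrease for $m\ge M$. So, by (A.10), a trapped $R^*$ lies in $Q_{m_T}$. By (A.7), the expected number of subsample points in $Q_{m_T}\setminus K$ is at most
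$$
s\,m_T^{-5}w_{m_T}\le\frac{C}{\log T}\to0.
$$
Whatever the rule does below $R^*$, Lemma 4 applies with $\rho=\pi^{n_M}/3$. ∎
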